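\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Effective Density and Naive Sequential Learning\\ on Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian model of naive sequential learning of Dasaratha and He (2020), who express the probability of mislearning in terms of link density when all links have equal weight. Using an influence-weighted \emph{effective density}, we extend their formula to each agent's error probability on any network with weights in $[0,1]$, and characterize complete learning without their connectedness condition. We then turn to networks with independent random links, where their comparative statics rested on simulations. If each link forms with probability $q>0$, society almost surely herds. As $q\to0$ with the signal variance $\sigma^2$ fixed, the herd is wrong with probability $q^{(1+o(1))\log_2(1/q)}$, far more often than on the corresponding weighted network. We also find the asymptotics as $\sigma\to0$ with $q$ fixed. They show that the higher of any two densities is worse once signals are precise enough. The comparative statics for homophily do not extend to random networks. At every signal precision, near-complete segregation of two groups can multiply the probability of mislearning by an arbitrarily large factor, holding a suitably chosen average density fixed.
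\end{abstract}

\section{Introduction}

People who judge a product or a news story usually know what some earlier people concluded, but seldom know how those conclusions were reached. If they count each opinion as fresh evidence, the same early information is counted many times, and society may become certain of something false. Who hears from whom is also largely a matter of chance. How likely is a wrong consensus when the observation network is random, and how does the answer depend on density and segregation?

\citet{DH}, henceforth DH, answer the corresponding question for deterministic weighted networks. Under a connectedness condition, they show that naive agents learn completely exactly when every individual's influence vanishes. When all links have weight $q>0$ and signals have variance $\sigma^2$, they show that society mislearns with probability
\begin{equation}\label{eq:DH}
\Phi\left(-\frac1\sigma\sqrt{\frac{q+2}{q}}\right),
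\end{equation}
where $\Phi$ is the standard Gaussian distribution function. Density is therefore harmful. In a weighted network with two groups, they show that homophily is beneficial. They report simulations in which these comparative statics also hold when weights are replaced by link probabilities, and leave the proof open.

We first show that \eqref{eq:DH} is a special case of a formula valid on all networks. The role of $q$ is played by the \emph{effective density}, the average link weight between two agents sampled according to their influence. The formula characterizes complete learning with no connectedness condition. We also prove that a consensus forms whenever link weights are independent with means bounded away from zero. Given the realized network, the consensus is wrong with probability \eqref{eq:DH}, evaluated at the limiting effective density.

Our main results describe the mislearning probability $\xi(q)$ when each link forms independently with probability $q$. For fixed $\sigma$,
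\[
\xi(q)=q^{(1+o(1))\log_2(1/q)}\qquad\text{as }q\to0,
\]
whereas \eqref{eq:DH} is exponentially small in $1/q$. For fixed $q\in(0,1)$,
\[
\xi(q)=\Phi(-\sqrt3/\sigma)\,q^{(1+o(1))(\log_2\sigma)^2}\qquad\text{as }\sigma\to0.
\]
So sparsity helps on random networks in both limits, but much less than the weighted model suggests. We do not prove that $\xi$ is increasing on all of $(0,1]$ at a fixed $\sigma$.

For homophily, the extension to random networks is false. Fix a within-group link probability in $(0,1)$ and let the between-group probability tend to zero. We show that one randomly determined group acquires almost all the influence. The probability of mislearning then tends to its value on a one-group network with the within-group density. As a result, segregation at a fixed average density can raise this probability by an arbitrarily large factor.

\subsection{Related Literature}

\subsubsection{Effect of Network Structure on Learning}

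In the DeGroot model, \citet{GJ10} relate correct learning to vanishing influence, and \citet{GJ12} show that homophily slows convergence. \citet{AJ} find opposing effects of homophily when information is endogenous. \citet{Wan} and \citet{Lu} study sequential decisions on random graphs with binary actions and majority or Bayesian rules. Our homophily effect has a different source, namely fluctuations in the numbers of paths within the two groups.

Our one-group network is the random acyclic graph of \citet{BE}. Its path counts obey a random linear recursion, of a kind studied for other coefficient distributions by \citet{BK} and \citet{GZ}. The tendency of one of two weakly coupled random growth processes to dominate is familiar from products of random $2\times2$ matrices \citep{DerH,CGG}. Our proofs do not rely on results from these papers. They adapt three standard devices: a Doeblin-type contraction, a drift inequality for a stationary Markov chain, and the square-root bound on the total influence of a monotone Boolean function \citep[see][]{OD}.

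\subsubsection{Sequential Social Learning}

\citet{ER10} introduce the form of naive inference used here, and \citet{ER14} show that a broad class of imitative rules mislearn with positive probability. \citet{ABM} study naive rules with binary actions when agents observe the unordered set of all past actions. The closest work is DH, from which we take the model and the representation of actions by paths. In an experiment with binary actions on random networks, \citet{DH21} find lower long-run accuracy with link probability $3/4$ than with $1/4$. We know of no earlier proof of comparative statics for the long-run mislearning probability in DH's model with random links.

\section{Model}

\subsection{Sequential Social Learning on a Network}

The state $\omega$ is uniform on $\{0,1\}$. Agents $1,2,\dots$ act in order. Given the state, their signals $s_i$ are independent with distribution $\mathcal N(2\omega-1,\sigma^2)$, where $\sigma>0$. A network $M$ assigns a weight $M_{i,j}\in[0,1]$ to the link from $i$ to each predecessor $j<i$. Agent $i$ chooses $a_i\in(0,1)$, and her log action $\tilde a_i=\ln(a_i/(1-a_i))$ follows the naive rule
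\[
\tilde a_i=\frac{2s_i}{\sigma^2}+\sum_{j<i}M_{i,j}\tilde a_j.
\]

The weight of a path is the product of its link weights. Let $b_{n,i}$ be the total weight of paths from $n$ to $i$, with $b_{n,n}=1$ and $b_{n,i}=0$ for $i>n$. Put
\[
B_n=\sum_i b_{n,i},\qquad w^n_i=\frac{b_{n,i}}{B_n}.
\]
DH call $w^n_i$ the \emph{influence} of $i$ on $n$. Iterating the rule gives their Proposition~1:
\begin{equation}\label{eq:rep}
\tilde a_n=\frac{2B_n}{\sigma^2}\sum_i w^n_i s_i.
\end{equation}

A random network is always independent of the state and signals. In the \emph{$q$-random network}, the $M_{i,j}$ are independent Bernoulli$(q)$ variables.

\subsection{Complete Learning and Mislearning}

\begin{defn}
Society \emph{learns completely} if $a_n\to\omega$ in probability. It \emph{mislearns} on the event that $a_n\to1-\omega$.
\end{defn}

We write $\xi(q)$ for the probability of mislearning on the $q$-random network, taken over the network, state, and signals.

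\section{Effective Density and Learning}

\begin{defn}
The \emph{effective density} for agent $n$ is
\[
Q_n=\frac{\sum_{i<j}w^n_iw^n_jM_{j,i}}{\sum_{i<j}w^n_iw^n_j},
\]
with $Q_n=0$ if the denominator is zero.
\end{defn}

If all links have weight $q>0$, then $Q_n=q$ for $n\ge2$. On other networks, a link counts in proportion to the influence of each of its endpoints.

\begin{prop}\label{p:all}
On every deterministic network,
\[
\PP[\tilde a_n<0\mid\omega=1]=\Phi\left(-\frac1\sigma\sqrt{\frac{Q_n+2}{Q_n+2B_n^{-2}}}\right).
\]
Society learns completely if and only if $B_n\to\infty$ and $Q_n\to0$.
\end{prop}

DH's Proposition 4 gives this error probability as $\Phi(-1/(\sigma\|w^n\|_2))$. The new step is a short identity that evaluates the norm. A predecessor's influence is the weighted sum of the influences of those who observe her, so concentrated influence requires strong links among influential agents.

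DH's Proposition 2 characterizes complete learning by $w^n_i\to0$ for each $i$. It assumes that every late agent has path weight bounded away from zero to some member of a fixed finite set. The empty network shows that their criterion needs such an assumption. Proposition~\ref{p:all} needs none.

\section{Probability of Mislearning and Random Networks}

\subsection{Probability of Mislearning}

Error probabilities for individual agents do not tell us whether society settles on a belief. The next result shows that it does, without requiring the network to have any symmetry.

\begin{prop}\label{p:cons}
Suppose the weights $M_{i,j}\in[0,1]$ are independent and $\EE M_{i,j}\ge p$ for all $i>j$, where $p>0$. Almost surely, $w^n$ converges in $\ell_1$ to a probability vector $w$, $Q_n$ converges to some $Q\in(0,1]$, and $a_n$ converges to $0$ or $1$. Conditional on the network, society mislearns with probability
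\[
\Phi\left(-\frac1\sigma\sqrt{\frac{Q+2}{Q}}\right).
\]
This is at most $\Phi(-\sqrt3/\sigma)$. Almost surely, equality holds only if all weights equal $1$.
\end{prop}

Taking $M_{i,j}\equiv q$ recovers \eqref{eq:DH}, which is DH's Proposition 5. For Bernoulli links, we get $\xi(q)<\xi(1)$ for every $q\in(0,1)$ and every $\sigma$. The proof finds infinitely many agents who each lie on a fixed fraction of the paths from every successor. These agents pull all later influence vectors together.

\subsection{Uniform Link Probabilities}

We begin with sparse networks.

\begin{prop}\label{p:sparse}
Fix $\sigma>0$ and consider the $q$-random network. As $q\to0$, we have $Q/q\to2$ in probability, and
\[
\xi(q)=q^{(1+o(1))\log_2(1/q)}.
\]
\end{prop}

A typical sparse random network thus has about twice the effective density of its weighted counterpart. Yet typical networks do not account for $\xi(q)$, whose leading exponent does not even involve $\sigma$. For intuition, suppose an agent observes two people, one of whom observes the other. This triangle doubles her path count to the earlier person, and closing it costs a factor $q$ in probability. A chain of about $\log_2(1/q)$ triangles raises one agent's influence from order $q$ to order $1$. The upper bound shows that no other configuration produces wrong herds more cheaply, to leading order in the exponent.

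We next compare arbitrary densities when signals are precise.

\begin{prop}\label{p:precise}
Fix $q\in(0,1)$. As $\sigma\to0$,
\[
\xi(q)=\Phi(-\sqrt3/\sigma)\,q^{(1+o(1))(\log_2\sigma)^2}.
\]
Consequently, for any fixed $0<q<q'\le1$, we have $\xi(q)/\xi(q')\to0$ as $\sigma\to0$.
\end{prop}

On the weighted network, the logarithm of the mislearning probability is asymptotic to $-(1+2/q)/(2\sigma^2)$. On the random network it is asymptotic to $-3/(2\sigma^2)$ for every $q$, because the first agents may happen to be almost completely connected. Density determines how likely that event is.

\subsection{Two Groups}

Now put odd and even agents in separate groups. Links form independently, with probability $q_s>0$ within groups and $q_d>0$ between groups. Let $\xi(q_s,q_d)$ be the probability of mislearning, so that $\xi(q,q)=\xi(q)$.

For the weighted version, DH's Proposition 7 states that the mislearning probability has positive derivatives in both parameters, and that the derivative in $q_d$ is larger. Shifting weight from $q_d$ to $q_s$ therefore always improves learning. Random networks behave differently.

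\begin{prop}\label{p:two}
Fix $\sigma>0$ and $q\in(0,1)$. As $(q_s,q_d)\to(q,0)$ with $q_d>0$, the smaller of the two groups' total influences under $w$ tends to $0$ in probability, and
\[
\xi(q_s,q_d)\to\xi(q,q).
\]
\end{prop}

When links between groups are rare, the groups develop separately for a long time. Their log path counts drift far apart, so the beliefs of one group eventually overwhelm those of the other. The other group's signals are then essentially lost. The proof also shows that the identity of the dominant group is asymptotically independent of the early links, so this contest does not select the group that aggregates information better.

In the following corollary, the parameter pairs $(2q-\epsilon,\epsilon)$ and $(q,q)$ have the same average density.

\begin{cor}\label{c:hom}
\emph{(a)} For every $\sigma>0$ and $q_s\in(0,1)$, the function $\xi(q_s,\cdot)$ is not strictly increasing on $(0,q_s]$.

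\emph{(b)} Fix $q\in(0,1/2)$. For each sufficiently small $\sigma$, we have $\xi(2q-\epsilon,\epsilon)>\xi(q,q)$ for all sufficiently small $\epsilon>0$.

\emph{(c)} For every $\sigma>0$,
\[
\sup_{0<\epsilon<q<1/2}\frac{\xi(2q-\epsilon,\epsilon)}{\xi(q,q)}=\infty.
\]
\end{cor}

These failures come from strong segregation. They are compatible with simulations that find DH's comparative statics at particular parameter values.

\section{Conclusion}

The density formula for naive learning extends to general networks once density is measured among influential agents. On a random network, this density can differ greatly from the link probability. Rare dense configurations make sparsity less protective than it is on weighted networks, and fluctuations in path counts can make segregation harmful.

Two questions remain open. We have compared densities in the sparse limit, in the precise-signal limit, and against the complete network, but have not shown that $\xi(q)$ is everywhere increasing for fixed $\sigma$. We also have not determined the best level of homophily at a given average density.

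\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proofs}

Splitting paths at their first or last link gives
\begin{equation}\label{eq:rec}
B_n=1+\sum_{j<n}M_{n,j}B_j,\qquad b_{n,i}=\sum_{j>i}b_{n,j}M_{j,i}\quad(i<n).
\end{equation}
We repeatedly use the fact that a $[0,1]$-valued variable with mean at least $x$ is at least $x/2$ with probability at least $x/2$.

\subsection{Proof of Proposition \ref{p:all}}

\begin{proof}
Multiply the second equation in \eqref{eq:rec} by $b_{n,i}$ and sum over $i<n$. This gives
\[
\sum_i b_{n,i}^2=1+\sum_{i<j}b_{n,i}b_{n,j}M_{j,i}.
\]
With $H_n=\|w^n\|_2^2$, this says $H_n=B_n^{-2}+Q_n(1-H_n)/2$. Hence
\begin{equation}\label{eq:H}
H_n=\frac{Q_n+2B_n^{-2}}{Q_n+2}.
\end{equation}
Given $\omega$, the sum in \eqref{eq:rep} has distribution $\mathcal N(2\omega-1,\sigma^2H_n)$, which proves the formula.

Complete learning forces the error probability to vanish. Then $H_n\to0$, so $Q_n\to0$ and $B_n\to\infty$. Conversely, these two limits imply $H_n\to0$. The sum in \eqref{eq:rep} then tends to $2\omega-1$ in probability while its multiplier diverges, so $a_n\to\omega$ in probability.
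\end{proof}

\subsection{Proof of Proposition \ref{p:cons}}

\begin{proof}
\emph{Step 1: path estimates.} Let $T^n_k=\sum_{j>k}b_{n,j}$ for $0\le k<n$, and let $S_k=1+\sum_{j<k}B_j$. By \eqref{eq:rec}, for $1\le k<n$ we have $T^n_{k-1}=(1+X)T^n_k$, where $X\in[0,1]$ has conditional mean at least $p$ given the links among agents after $k$. Since $1/(1+x)\le1-x/2$ on $[0,1]$ and $T^n_{n-1}=1$,
\begin{equation}\label{eq:tail}
\EE[1/T^n_k]\le(1-p/2)^{n-k-1}.
\end{equation}
We also have
\begin{equation}\label{eq:concat}
b_{n,j}T^j_k\le T^n_k\quad(k<j\le n),\qquad B_n\le T^n_{k-1}S_k\quad(1\le k\le n).
\end{equation}
The first inequality follows by concatenating paths at $j$. The second follows by splitting each path at its last agent with index at least $k$. Since $T^j_0=B_j$, we obtain
\begin{equation}\label{eq:dom}
w^n_j\le\frac1{B_j},\qquad \sum_j\frac{1+|s_j|}{B_j}<\infty\quad\text{almost surely}.
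\end{equation}

\emph{Step 2: bottlenecks.} Choose $\ell$ with $\sum_{r\ge\ell}(1-p/2)^r\le1/4$. Let $E_k$ be the event that
\[
B_k\ge\frac p2S_k,\qquad M_{j,k}\ge\frac p2\ \text{ for }k<j\le k+\ell,\qquad \sum_{j>k+\ell}\frac1{T^j_k}\le\frac12.
\]
Let $\mathcal F_m$ be generated by the links among the first $m$ agents. The first condition has probability at least $p/2$ given $\mathcal F_{k-1}$. The other two are independent of each other and of $\mathcal F_k$. They have probabilities at least $(p/2)^\ell$ and, by \eqref{eq:tail} and Markov's inequality, at least $1/2$. The reverse Fatou lemma gives
\[
\PP[E_k\text{ infinitely often}\mid\mathcal F_m]\ge(p/2)^{\ell+1}/2
\]
for every $m$. By L\'evy's zero--one law, infinitely many $E_k$ occur almost surely.

On $E_k$, for every $n>k$, \eqref{eq:concat} shows that agents $k+1,\dots,k+\ell$ contribute at least half of $T^n_k$. Hence $b_{n,k}\ge(p/4)T^n_k\ge(p/8)T^n_{k-1}$, and
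\begin{equation}\label{eq:flow}
\frac{b_{n,k}B_k}{B_n}\ge c:=\frac{p^2}{16}.
\end{equation}

\emph{Step 3: convergence of influence.} Fix a network on which infinitely many $E_k$ occur and $\sum_j1/B_j<\infty$. Draw a path from $n$ with probability proportional to its weight. At agent $j$, this path stops with probability $1/B_j$ and moves to $l$ with probability $M_{j,l}B_l/B_j$. From $l$, it ends at $i$ with probability $w^l_i$.

Take $i\le m<k<n$ such that $E_k$ occurs. Let $J$ be the first agent on the path with index at most $k$. By \eqref{eq:flow}, $J=k$ with probability at least $c$. The probability that $J$ does not exist or that $J\le m$ is at most $\epsilon=S_{m+1}\sum_{j>k}1/B_j$. Write $\overline h_m=\sup_{l>m}w^l_i$ and $\underline h_m=\inf_{l>m}w^l_i$. Conditioning on $J$ gives
\[
cw^k_i+(1-c)\underline h_m-\epsilon\le w^n_i\le cw^k_i+(1-c)\overline h_m+\epsilon.
\]
Thus $\overline h_k-\underline h_k\le(1-c)(\overline h_m-\underline h_m)+2\epsilon$. Let $k\to\infty$ along the events $E_k$, and then let $m\to\infty$. The limiting oscillation is at most $1-c$ times itself, so $w^n_i$ converges to a limit $w_i$.

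\emph{Step 4: convergence of actions.} By \eqref{eq:dom} and dominated convergence, $w^n\to w$ in $\ell_1$ and $\sum_iw^n_is_i\to\sum_iw_is_i$. Also $B_n\to\infty$. Put $H=\|w\|_2^2>0$. Equation \eqref{eq:H} gives $H\le1/3$ and $Q_n\to Q=2H/(1-H)$, so $1/H=(Q+2)/Q$. Given the network and state, $\sum_iw_is_i$ has distribution $\mathcal N(2\omega-1,\sigma^2H)$ and is almost surely nonzero. By \eqref{eq:rep}, its sign determines whether $a_n$ tends to $0$ or $1$. This proves the formula.

Passing to the limit in \eqref{eq:rec} gives
\begin{equation}\label{eq:harm}
w_i=\sum_{j>i}w_jM_{j,i}\quad\text{for all }i.
\end{equation}
Multiplying by $w_i$ and summing, we get
\begin{equation}\label{eq:D}
D:=\sum_{i<j}w_iw_j(1-M_{j,i})=\frac{1-3H}{2}.
\end{equation}
Let $\tau_k=\sum_{j>k}w_j$. By \eqref{eq:harm}, $\tau_{k-1}\le2\tau_k$, so $\tau_k\ge2^{-k}$. The vector $w[k]=(w_j/\tau_k)_{j>k}$ is the limiting influence vector of the network with its first $k$ agents removed. It has infinite support and is independent of the links to those agents. Therefore
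\[
X_k:=\frac{w_k}{\tau_k}=\sum_{j>k}w[k]_jM_{j,k}
\]
is almost surely positive. All coordinates of $w$ are thus positive, and \eqref{eq:D} shows that $H=1/3$ only if all weights equal $1$.
\end{proof}

We keep the notation $H,D,S_k,\tau_k,w[k],X_k$ below. On the $q$-random network, $w[k]$ has the same law as $w$ after reindexing.

\subsection{Proof of Proposition \ref{p:sparse}}

Call a probability vector $u=(u_1,u_2,\dots)$ \emph{admissible} if $u_i\le\sum_{j>i}u_j$ for all $i$. By \eqref{eq:harm}, $w$ and every $w[k]$ are admissible. We first prove two lemmas.

\begin{lem}\label{l:spread}
Let $u$ be admissible and let $m\ge0$ be an integer.

\emph{(a)} Deleting at most $m$ coordinates leaves mass at least $2^{-m}$.

\emph{(b)} If the $z_j$ are independent Bernoulli$(r)$ variables and $\delta>0$, then
\[
\PP\Big[\sum_jz_ju_j\le\delta\Big]\le(1-r)^m+\exp\left(1-r2^{-m-1}/\delta\right).
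\]
\end{lem}

\begin{proof}
For (a), consider the ratio of total mass to retained mass among coordinates $j\ge i$. It equals $1$ for large $i$. As $i$ decreases, a retained coordinate cannot raise it, and a deleted coordinate at most doubles it.

For (b), if at least $m$ coordinates exceed $\delta$, all of them must have $z_j=0$. This gives the first term. Otherwise, by (a), the coordinates not exceeding $\delta$ have mass at least $2^{-m}$. Each satisfies $\EE e^{-z_ju_j/\delta}\le e^{-ru_j/(2\delta)}$, and Markov's inequality gives the second term.
\end{proof}

\begin{lem}\label{l:mom}
Fix $\eta\in(0,1)$. Let $k=\lfloor\log_2(1/q)\rfloor$ and $t=q^{1-\eta}$. For all sufficiently small $q$, the $q$-random network satisfies
\[
q\,\EE H^k\le\EE X_1^k\le2(2k^2t)^k.
\]
\end{lem}

\begin{proof}
Fix an admissible $u$. Let $X,X'$ be independent copies of $\sum_jz_ju_j$, with the $z_j$ independent Bernoulli$(q)$, and put $\mu(u)=\EE X^k$. All estimates below are uniform in $u$. Write $X=Y+Z$ and $X'=Y'+Z'$, where $Y,Y'$ collect the coordinates exceeding $t$. There are at most $1/t$ such coordinates.

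\emph{Large coordinates.} Let $V,V'$ be the sets of large coordinates selected in $Y,Y'$. Put $U=V\cup V'$ and $u(U)=\sum_{j\in U}u_j$. Given $U$, each of its members lies in both sets with probability $q/(2-q)\le q$. Since $q2^k\le1$,
\[
\EE[(Y+Y')^k\mid U]\le(1+|U|q2^k)\,u(U)^k\le2^{|U|}u(U)^k.
\]
For any fixed set $W$ we have $\PP[U=W]\le2^{|W|}\PP[V=W]$. Hence
\[
\EE(Y+Y')^k\le\sum_m4^m\alpha_m,\qquad\text{where }\alpha_m=\EE[Y^k\mathbf 1\{|V|=m\}].
\]
Removing a smallest coordinate from a set of size $m+1$ leaves at least a fraction $m/(m+1)$ of its mass. Each set of size $m$ arises in this way from at most $1/t$ sets. So for $m\ge1$,
\[
\alpha_{m+1}\le\frac{q}{t(1-q)}\left(1+\frac1m\right)^k\alpha_m.
\]
Choose $m_0$ with $\log_2(1+1/m_0)\le\eta/2$. For $m\ge m_0$ and small $q$, the multiplier is at most $2q^{\eta/2}\le1/8$. It follows that $\EE(Y+Y')^k\le2\cdot4^{m_0}\mu(u)$.

\emph{Small coordinates.} For small $q$ we have $\EE e^{(Z+Z')/t}\le e^{4q/t}\le2$, so $\EE(Z+Z')^k\le2(kt)^k$. For $y,z\ge0$, considering whether $z\le y/k$ shows that $(y+z)^k\le ey^k+((k+1)z)^k$. With $A=2e\,4^{m_0}$, we obtain
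\begin{equation}\label{eq:gain}
\EE(X+X')^k\le A\mu(u)+2(2k^2t)^k.
\end{equation}

\emph{Normalization.} Since $1+x\ge2^x$ on $[0,1]$ and $1-2^{-y}\ge\min(y,1)/2$ for $y\ge0$,
\[
\EE(1+X)^{-k}\le\exp\Big(-\frac q2\sum_j\min(ku_j,1)\Big).
\]
Fix an integer $m\ge4(A+1)$. Either $m$ coordinates are at least $1/k$, or by Lemma~\ref{l:spread}(a) those below $1/k$ have mass at least $2^{-m}$. So the sum is at least $m$ once $k\ge m2^m$. For small $q$, this gives
\begin{equation}\label{eq:loss}
\EE(1+X)^{-k}\le1-(A+1)q.
\end{equation}

\emph{Stationarity.} Given $w[1]=u$, the vector $w$ has the law of $(X,u_1,u_2,\dots)/(1+X)$. In the definition of $\mu(w)$, separate the cases in which the first coordinate is omitted and selected. By \eqref{eq:gain} and \eqref{eq:loss},
\begin{align*}
\EE[\mu(w)\mid w[1]=u]&\le\mu(u)\,\EE(1+X)^{-k}+q\,\EE(X+X')^k\\
&\le(1-q)\mu(u)+2q(2k^2t)^k.
\end{align*}
Since $\EE\mu(w)=\EE\mu(w[1])=\EE X_1^k$, the second inequality of the lemma follows. The first follows from $\mu(w)\ge q(\max_jw_j)^k\ge qH^k$.
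\end{proof}

We now prove Proposition \ref{p:sparse}.

\begin{proof}
Write $L=\log_2(1/q)$, and let $k,t$ be as in Lemma \ref{l:mom}.

\emph{Typical effective density.} Let $G=\|w[1]\|_2^2$ and $R=\max(q,G,X_1)$. Since $H=(G+X_1^2)/(1+X_1)^2$,
\[
(H-q)^2-(G-q)^2=2(G-q)(X_1^2-2X_1G)+O(R^4),
\]
with an absolute constant. Given $w[1]$, the variable $X_1$ has mean $q$ and variance $q(1-q)G$. So $X_1^2-2X_1G$ has conditional mean $-q(G-q)-q^2G$. As $G$ and $H$ have the same law, taking expectations yields $q\,\EE(H-q)^2=O(\EE R^4)$. Lemma~\ref{l:mom} with $\eta=1/8$, together with $q^{-1/k}\le4$, gives $\EE R^4=O(k^8q^{7/2})=o(q^3)$. Thus $H/q\to1$ and $Q/q\to2$ in probability.

\emph{Upper bound.} For $x>0$ we have $\Phi(-x)\le e^{-x^2/2}\le(2k/x^2)^k$. Therefore
\[
\xi(q)=\EE\,\Phi\Big(-\frac1{\sigma\sqrt H}\Big)\le(2k\sigma^2)^k\,\EE H^k\le\frac2q(4\sigma^2k^3t)^k=q^{(1-\eta+o(1))L}.
\]
Here $\eta>0$ is arbitrarily small.

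\emph{Lower bound.} Let $q$ be small, $N=\lfloor1/q\rfloor$, and $r=\lfloor1/(2qL)\rfloor$. Put $v=w/\tau_N$. This vector satisfies \eqref{eq:harm} and has mass $1$ after $N$. The variable $x_0=v_{N+1}$ has the law of $w_1=X_1/(1+X_1)$, whose mean is at least $q/2$. So $x_0\ge q/4$ with probability at least $q/4$. Condition on links among agents after $N$ for which this holds.

Let $K$ be the largest integer with $2^Kx_0\le1$ and $2^Kq\le1/36$. Then $0\le K\le L$ and $2^Kx_0\ge1/288$. Choose disjoint intervals $I_1,\dots,I_{2K}\subseteq\{1,\dots,N\}$ of $r$ agents each, listed from latest to earliest. Set $i_0=N+1$.

For a choice of $j_h\in I_{2h-1}$ and $i_h\in I_{2h}$, $1\le h\le K$, consider the event that for every $h$:
\begin{itemize}
\item agent $i_{h-1}$ links to $j_h$ and $i_h$, and to no one else in $I_{2h-1}\cup I_{2h}$;
\item agent $j_h$ links to $i_h$.
\end{itemize}
Different choices give disjoint events. For small $q$, their total probability is
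\[
\big(r^2q^3(1-q)^{2r-2}\big)^K\ge\big(q/(5L^2)\big)^L.
\]
Condition on one of these events. Then $v_{i_K}\ge2^Kx_0\ge1/288$, and the unspecified links remain independent Bernoulli$(q)$.

Let $x_h$, $y_h$, and $T\le2^N$ be the conditional means of $v_{i_h}$, $v_{j_h}$, and $\sum_iv_i$. Equation \eqref{eq:harm} gives
\[
y_h\le x_{h-1}+qT,\qquad x_h\le x_{h-1}+y_h+qT.
\]
Hence $x_h+2qT\le2^h(x_0+2qT)$, and
\[
\sum_{h=1}^K(x_h+y_h)\le3\cdot2^K(x_0+2qT)\le3+T/6.
\]
For every other $i\le N$, the conditional mean of $v_i$ is at most $q$ times that of $\sum_{j>i}v_j$. Adding agents in reverse order therefore gives
\[
T\le(1+q)^N(4+T/6)\le12+T/2,
\]
so $T\le24$. With conditional probability at least $1/2$, we have $\sum_iv_i\le48$. In that case $\sqrt H\ge w_{i_K}\ge1/C$, where $C=288\cdot48$. We conclude that
\[
\xi(q)\ge\Phi(-C/\sigma)\,\frac q8\left(\frac{q}{5L^2}\right)^L=q^{(1+o(1))L}.\qedhere
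\]
\end{proof}

\subsection{Proof of Proposition \ref{p:precise}}

We first estimate the probability that the quantity $D$ in \eqref{eq:D} is small.

\begin{lem}\label{l:D}
Fix $q\in(0,1)$. On the $q$-random network, as the integer $L$ tends to infinity,
\[
\PP[D\le56L2^{-L}/q]\ge q^{L^2/4+O(L\ln L)},\qquad
\PP[D\le2^{-L}]\le q^{L^2/4-O(L\ln L)}.
\]
\end{lem}

\begin{proof}
\emph{Lower bound.} Let $\ell=\lceil\log_2(2L)\rceil$. Require $M_{j,i}=1$ whenever $i<j\le L$ and either $i+j\le L$ or $j-i\le\ell$. This specifies at most $L^2/4+L\ell$ links. Also require $X_L\ge q/2$, an independent event of probability at least $q/2$.

Let $j\le L$. A subset of $\{1,\dots,j-1\}$, listed in decreasing order after $j$, can fail to be a path only if it omits $\ell$ consecutive agents. At most a fraction $L2^{-\ell}\le1/2$ of the subsets do so. Thus $B_j\ge2^{j-2}$, and $w_j\le4\cdot2^{-j}$ by \eqref{eq:dom}. It follows that $\tau_L=w_L/X_L\le(8/q)2^{-L}$, and that $\tau_j\le(12/q)2^{-j}$ for $0\le j\le L$. Every missing link has $i+j>L$, so
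\[
D\le\sum_{i\le L}w_i\tau_{L-i}+\tau_L\le56L2^{-L}/q.
\]

\emph{Upper bound.} We have
\[
D=\sum_i\tau_i^2X_i(1-X_i),\qquad \tau_i=\prod_{j\le i}(1+X_j)^{-1}.
\]
Put $N=L^3$. Successive conditioning gives $\EE\tau_N\le(1-q/2)^N$. So $\tau_N>2^{-L}$ has probability at most $2^L(1-q/2)^{L^3}$, which is negligible relative to the claimed bound.

Suppose $\tau_N\le2^{-L}$ and $D\le2^{-L}$. List the indices $i\le N$ with $X_i\ge1/N$ as $i_1<i_2<\cdots$. The other indices contribute a factor at most $e<4$ to $1/\tau_N$. So the list has at least $L-2$ members, and $\tau_{i_h}\ge2^{-h-2}$. Consequently
\begin{equation}\label{eq:near}
1-X_{i_h}\le\delta_h:=16L^3\,2^{2h-L}.
\end{equation}
Let $m_h=L-2h-\lceil5\log_2L\rceil$, and let $K\le L/2$ be the largest $h$ with $m_h\ge0$. Fix $i$ and condition on the links among agents after $i$. For $1\le h\le K$ and large $L$, Lemma~\ref{l:spread}(b) with $r=1-q$ bounds the conditional probability of $1-X_i\le\delta_h$ by
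\[
q^{m_h}+\exp\big(1-(1-q)L^2/32\big)\le2q^{m_h}.
\]
The conditioning determines every $X_j$ with $j>i$. For fixed $i_1<\dots<i_K$, these bounds therefore multiply. A union bound shows that \eqref{eq:near} holds for all $h\le K$, for some choice of indices, with probability at most $(2N)^Kq^{m_1+\dots+m_K}$. Since $m_1+\dots+m_K=L^2/4-O(L\ln L)$, the result follows.
\end{proof}

We now prove Proposition \ref{p:precise}.

\begin{proof}
Let $F(x)=\Phi(-\sqrt x)$. By the standard properties of the Mills ratio, $e^{x/2}F(x)$ is decreasing and asymptotic to $(2\pi x)^{-1/2}$. By \eqref{eq:D}, $\xi(q)/\Phi(-\sqrt3/\sigma)$ is the mean of
\[
\Gamma=\frac{F\big(3\sigma^{-2}/(1-2D)\big)}{F(3\sigma^{-2})}.
\]
We always have $\Gamma\le e^{-3D/\sigma^2}$. If $D\le\sigma^2$ and $\sigma$ is small, then $\Gamma\ge F(3\sigma^{-2}+7)/F(3\sigma^{-2})\ge e^{-4}$. With $\Lambda=\log_2(1/\sigma)$, it follows that
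\[
e^{-4}\,\PP[D\le\sigma^2]\le\EE\Gamma\le\PP[D\le\sigma^2\Lambda^3]+e^{-3\Lambda^3}.
\]
Apply Lemma~\ref{l:D} with $L=\lceil2\Lambda+2\log_2\Lambda\rceil$ on the left and $L=\lfloor2\Lambda-3\log_2\Lambda\rfloor$ on the right. This gives $\EE\Gamma=q^{\Lambda^2+O(\Lambda\ln\Lambda)}$. The comparison of densities follows, using $\xi(1)=\Phi(-\sqrt3/\sigma)$ when $q'=1$.
\end{proof}

\subsection{Proof of Proposition \ref{p:two}}

We need two facts about a single group.

\begin{lem}\label{l:uniq}
On any network for which $w^n\to w$ in $\ell_1$, the only probability vector satisfying \eqref{eq:harm} is $w$.
\end{lem}

\begin{proof}
Let $v$ be such a vector, and put $\beta_{k,l}=\sum_{j>k}v_jM_{j,l}$ for $l\le k$. Solving the first $k$ equations gives
\[
v_i=\sum_{l\le k}\beta_{k,l}b_{l,i}=\sum_{l\le k}\beta_{k,l}B_l\,w^l_i\qquad(i\le k).
\]
The coefficients $\beta_{k,l}B_l$ are nonnegative and sum to $\sum_{i\le k}v_i$, which tends to $1$. For each fixed $l$, the coefficient tends to $0$ as $k\to\infty$. Since $w^l_i\to w_i$, we get $v_i=w_i$.
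\end{proof}

\begin{lem}\label{l:anti}
On the $q$-random network with $q\in(0,1)$, for every $A>0$,
\[
\sup_{y\in\mathbb R}\PP[\,|\ln\tau_k-y|\le A\,]\to0\quad\text{as }k\to\infty.
\]
\end{lem}

\begin{proof}
Let $Y=-\ln\tau_k$, and let $z_i=M_{i+1,i}$ for $i\le k$. Given $w[k]$, equation \eqref{eq:harm} determines $v=w/\tau_k$ from the links to the first $k$ agents, and $e^Y=\sum_iv_i$. Changing $z_i$ from $0$ to $1$ adds $v_{i+1}B_i$ to this sum. So $Y$ is increasing in the $z_i$, and this change raises it by $\Delta_i=\ln(1+w_{i+1}B_i)$.

We claim that $\sup_i\PP[\Delta_i\le\delta]\to0$ as $\delta\to0$. The limit of \eqref{eq:concat} gives $\tau_i\ge1/S_{i+1}\ge1/(2S_i)$. Hence
\[
w_{i+1}B_i\ge\frac12\,w[i]_{i+1}\,\frac{B_i}{S_i}.
\]
The factor $w[i]_{i+1}$ has the law of $w_1$, which is almost surely positive. For the other factor, condition on the links among the first $i-1$ agents. By \eqref{eq:rec}, the vector
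\[
u=(B_{i-1},\dots,B_1,\tfrac12,\tfrac14,\dots)/S_i
\]
is admissible, and $B_i/S_i$ stochastically dominates the mass obtained by selecting its coordinates independently with probability $q$. Lemma~\ref{l:spread}(b) now proves the claim.

Fix $\epsilon>0$, and choose $\delta>0$ with $\PP[\Delta_i\le\delta]\le\epsilon(1-q)/4$ for all $i$. Let $G_k$ be the event that at least $(1-q)k/2$ indices $i\le k$ have both $z_i=0$ and $\Delta_i>\delta$. Markov's inequality and the law of large numbers for the $z_i$ give $\PP[G_k]\ge1-\epsilon-o(1)$.

For $y\in\mathbb R$, call $i\le k$ \emph{pivotal} if changing $z_i$ changes $f=\mathbf 1\{Y>y\}$. Since $f$ is increasing,
\[
q(1-q)\,\EE[\#\text{pivotal indices}]=\EE\Big[f\sum_{i\le k}(z_i-q)\Big]\le\sqrt{kq(1-q)}.
\]
On $G_k\cap\{y-\delta\le Y\le y\}$, at least $(1-q)k/2$ indices are pivotal. This event therefore has probability $O(k^{-1/2})$, uniformly in $y$. Any interval of length $2A$ is covered by $\lceil2A/\delta\rceil$ intervals of length $\delta$. So it contains $Y$ with probability at most
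\[
1-\PP[G_k]+\lceil2A/\delta\rceil\,O(k^{-1/2})\le\epsilon+o(1).
\]
Since $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

We now prove Proposition \ref{p:two}.

\begin{proof}
Take any sequence $(q_s,q_d)\to(q,0)$ with $q_d>0$. Proposition~\ref{p:cons} applies to each of its terms. The number $B_j$ is at least the number of paths from $j$ within her own group. So \eqref{eq:tail} and \eqref{eq:dom} give
\[
\EE w_j\le(1-q_s/2)^{\lceil j/2\rceil-1}.
\]
The laws of $(M,w)$ are therefore tight, with the product topology on networks and the $\ell_1$ topology on probability vectors. Let $(M^*,v)$ be any subsequential limit in distribution.

The network $M^*$ consists of two independent $q$-random networks with no links between them. The equations \eqref{eq:harm} define a closed set, so $(M^*,v)$ satisfies them. On this set, the normalized tail $v[2k]$ is a continuous function of $v$, since the tail mass is at least $4^{-k}$. Two properties therefore pass to the limit:
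\begin{enumerate}
\item[(i)] after reindexing, $v[2k]$ has the same law as $v$;
\item[(ii)] $v[2k]$ is independent of the links of $M^*$ to the first $2k$ agents.
\end{enumerate}

Let $w^o$ and $w^e$ be the limiting influence vectors of the odd and even parts of $M^*$. Applying Lemma~\ref{l:uniq} to each part on which $v$ has positive mass gives
\[
v=\lambda w^o+(1-\lambda)w^e
\]
for a random $\lambda\in[0,1]$. Let $\tau^o_k$ and $\tau^e_k$ be the masses of $w^o$ and $w^e$ after the first $k$ members of their groups. The odd group's share of $v[2k]$ is
\[
\lambda_k=\frac{\lambda\tau^o_k}{\lambda\tau^o_k+(1-\lambda)\tau^e_k}.
\]
Since $\tau^o_k$ and $\tau^e_k$ are independent, Lemma~\ref{l:anti} shows that $|\ln(\tau^o_k/\tau^e_k)|\to\infty$ in probability. On $\{0<\lambda<1\}$, the log odds of $\lambda_k$ equal those of $\lambda$ plus $\ln(\tau^o_k/\tau^e_k)$. Off this event, $\lambda_k=\lambda\in\{0,1\}$. Hence $\lambda_k(1-\lambda_k)\to0$ in probability. By (i), $\lambda_k$ has the law of $\lambda$, so $\lambda\in\{0,1\}$ almost surely.

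It follows that $\lambda=\lambda_k$ for all $k$. By (ii), $\lambda$ is independent of every finite set of links of $M^*$, and hence of $M^*$. So $\|v\|_2$ has the law of $\|w\|_2$ on the $q$-random network. This holds for every subsequential limit. Both the smaller group share and $\Phi(-1/(\sigma\|w\|_2))$ are bounded continuous functions of $w$, so both conclusions follow.
\end{proof}

\subsection{Proof of Corollary \ref{c:hom}}

\begin{proof}
By Proposition~\ref{p:two}, the limit of $\xi(q_s,\cdot)$ at $0$ equals its value at $q_s$. This proves (a).

The same proposition gives $\xi(2q-\epsilon,\epsilon)\to\xi(2q)$ as $\epsilon\to0$, for $q\in(0,1/2)$. Part (b) then follows from Proposition~\ref{p:precise}.

If the supremum in (c) were a finite number $C$, we would have $\xi(2q)\le C\xi(q)$ for all $q<1/2$. Then $\xi(2^{-m})\ge C^{1-m}\xi(1/2)$ for all $m\ge1$, where $\xi(1/2)>0$. This contradicts $\xi(2^{-m})=2^{-(1+o(1))m^2}$ from Proposition~\ref{p:sparse}.
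\end{proof}

\begin{thebibliography}{99}

\bibitem[Arieli et~al.(2021)]{ABM} Arieli, I., Y. Babichenko, and M. Mueller-Frank (2021): ``Sequential naive learning,'' arXiv:2101.02897.

\bibitem[Aybas and Jackson(2026)]{AJ} Aybas, Y.~C. and M.~O. Jackson (2026): ``Social learning with endogenous information and the countervailing effects of homophily,'' arXiv:2602.00934.

\bibitem[Barak and Erd\H{o}s(1984)]{BE} Barak, A.~B. and P. Erd\H{o}s (1984): ``On the maximal number of strongly independent vertices in a random acyclic directed graph,'' \emph{SIAM Journal on Algebraic and Discrete Methods}, 5, 508--514.

\bibitem[Ben-Naim and Krapivsky(2002)]{BK} Ben-Naim, E. and P.~L. Krapivsky (2002): ``Growth and structure of stochastic sequences,'' arXiv:cond-mat/0208072.

\bibitem[Comets et~al.(2017)]{CGG} Comets, F., G. Giacomin, and R.~L. Greenblatt (2017): ``Continuum limit of random matrix products in statistical mechanics of disordered systems,'' arXiv:1712.09373.

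\bibitem[Dasaratha and He(2020)]{DH} Dasaratha, K. and K. He (2020): ``Network structure and naive sequential learning,'' \emph{Theoretical Economics}, 15, 415--444.

\bibitem[Dasaratha and He(2021)]{DH21} Dasaratha, K. and K. He (2021): ``An experiment on network density and sequential learning,'' arXiv:1909.02220.

\bibitem[Derrida and Hilhorst(1983)]{DerH} Derrida, B. and H.~J. Hilhorst (1983): ``Singular behaviour of certain infinite products of random $2\times2$ matrices,'' \emph{Journal of Physics A}, 16, 2641--2654.

\bibitem[Eyster and Rabin(2010)]{ER10} Eyster, E. and M. Rabin (2010): ``Naive herding in rich-information settings,'' \emph{American Economic Journal: Microeconomics}, 2, 221--243.

\bibitem[Eyster and Rabin(2014)]{ER14} Eyster, E. and M. Rabin (2014): ``Extensive imitation is irrational and harmful,'' \emph{Quarterly Journal of Economics}, 129, 1861--1898.

\bibitem[Goldsheid and Zeitouni(2025)]{GZ} Goldsheid, I. and O. Zeitouni (2025): ``Exponential growth of random infinite Fibonacci sequences,'' arXiv:2505.00377.

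\bibitem[Golub and Jackson(2010)]{GJ10} Golub, B. and M.~O. Jackson (2010): ``Naive learning in social networks and the wisdom of crowds,'' \emph{American Economic Journal: Microeconomics}, 2, 112--149.

\bibitem[Golub and Jackson(2012)]{GJ12} Golub, B. and M.~O. Jackson (2012): ``How homophily affects the speed of learning and best-response dynamics,'' \emph{Quarterly Journal of Economics}, 127, 1287--1338.

\bibitem[Lu et~al.(2024)]{Lu} Lu, K., J. Chong, M. Lu, and J. Gao (2024): ``Enabling asymptotic truth learning in a social network,'' arXiv:2410.04317.

\bibitem[O'Donnell(2014)]{OD} O'Donnell, R. (2014): \emph{Analysis of Boolean Functions}, Cambridge University Press.

\bibitem[Wan et~al.(2016)]{Wan} Wan, J., Y. Xia, L. Li, and T. Moscibroda (2016): ``Information cascades on arbitrary topologies,'' arXiv:1604.07166.

\end{thebibliography}
\end{document}
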